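\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{Compressive Sensing with Graph Filters:\\ A Dichotomy for Filters Monotone near Zero and Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Mckenzie find a community in a graph by solving a sparse least squares problem whose sensing matrix is a graph Laplacian. Their guarantees rest on a restricted isometry property, which they verify for block models. We ask which functions $g(L)$ of the combinatorial Laplacian can serve as sensing matrices on \emph{every} weighted graph. Call $g$ tractable if a polynomial time algorithm always finds an $\mathcal O(s)$-sparse vector whose residual is within a constant factor of the best $s$-sparse residual. Assume $\mathrm P\ne\mathrm{NP}$, and let $g\ge0$ be right-continuous, efficiently computable, and monotone near $0$ and near $\infty$. We prove that $g$ is tractable if and only if, for some constant $\kappa$,
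\[
g(t)\le\kappa\Big[g(r)\big(\sqrt{r/t}+\sqrt{t/r}\big)+g(u)\,t/r\Big]\qquad\text{for all } t>0,\ 0<r\le u .
\]
Thus the heat kernel, the PageRank filter and $L^\alpha$ with $\alpha>1$ are intractable, while $L$, $(I+L)^{-1/2}$ and the band-pass filter $L^{1/2}(I+L)^{-1}$ are tractable at every condition number. The band-pass case needs a new algorithm, which combines local search, quadrature on graphs and submodular minimization. We also show that the seeded problem posed by Lai and Mckenzie, which uses the random walk Laplacian, is NP-hard to approximate within $n^{1/2-\varepsilon}$ on $n$-vertex graphs.
\end{abstract}

\section{Introduction}
Consider a graph on $V=[n]$ with nonnegative edge weights, and let $L$ be its combinatorial Laplacian. The indicator vector of a community is close to the kernel of $L$. If $b$ is the indicator vector of a rough guess, one can therefore look for the community by changing a few entries of $b$ so as to make $\|Lb\|_2$ small. Apart from a normalization and a restriction of the columns, this is the second stage of the algorithm of Lai and Mckenzie \cite{LM17}; see also \cite{LM20}.

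The Laplacian is one member of a large family of sensing matrices attached to a graph. For a function $g$, define $g(L)$ by the spectral theorem, and consider the problem
\begin{equation}\label{eq:problem}
\mathrm{opt}_s:=\min\{\|g(L)(x-b)\|_2:\ x\in\mathbb R^n,\ \|x\|_0\le s\}.
\end{equation}
This is sparse least squares with sensing matrix $g(L)$ and data $g(L)b$. Increasing functions $g$ give clustering problems like the one above. Decreasing functions, such as $e^{-t}$, give the problem of locating a few sources of a diffusion \cite{PBV}. Functions that vanish at both $0$ and $\infty$ give approximation by graph wavelets of one scale \cite{HVG}.

The usual route to a guarantee for \eqref{eq:problem} is the restricted isometry property (RIP) \cite{CT}. For graph matrices it has two drawbacks.
\begin{enumerate}
\item It constrains the graph. In \cite{LM17} it is established for block models with boundedly many communities and few edges between them. It fails on long paths, for example.
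\item Its failure says nothing about whether \eqref{eq:problem} is actually difficult, so it gives no guidance on the choice of $g$.
\end{enumerate}
We impose no condition on the graph and ask instead what must be true of $g$. Only $|g|$ matters in \eqref{eq:problem}, so we take $g\ge0$.

\begin{definition}
A \emph{filter} is a right-continuous function $g:[0,\infty)\to[0,\infty)$ that is not identically zero. It is \emph{computable} if a rational number within a constant factor of $g(2^j)$, $j\in\mathbb Z$, can be found in time polynomial in $|j|$. It is \emph{tame} if it is computable and is monotone on $[0,t_1]$ and on $[t_2,\infty)$ for some $t_1,t_2>0$.
\end{definition}

\begin{definition}
A filter $g$ is \emph{tractable} if there are a constant $C$ and a polynomial time algorithm which, given a rational Laplacian $L$, a rational vector $b$ and $s\in[n]$, returns $x$ with
\[
\|x\|_0\le Cs\qquad\text{and}\qquad\|g(L)(x-b)\|_2\le C\,\mathrm{opt}_s .
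\]
\end{definition}

The deciding condition is that, for some $\kappa<\infty$,
\begin{equation}\label{eq:star}
g(t)\le\kappa\left[g(r)\left(\sqrt{\frac rt}+\sqrt{\frac tr}\right)+g(u)\,\frac tr\right]
\quad\text{for all } t>0 \text{ and } 0<r\le u. \tag{$\star$}
\end{equation}

\begin{theorem}\label{thm:main}
Let $g$ be a filter.
\begin{enumerate}
\item If $g$ violates \eqref{eq:star}, then $g$ is not tractable unless $\mathrm P=\mathrm{NP}$.
\item If $g$ is tame and satisfies \eqref{eq:star}, then $g$ is tractable.
\end{enumerate}
\end{theorem}

Informally, a tame tractable filter may grow at most like $t$ and decay at most like $t^{-1/2}$. If it tends to zero at infinity, then it may grow at most like $t^{1/2}$. The main contributions are the following.
\begin{enumerate}
\item A reduction that embeds a hard sparse linear system into $g(L)$ whenever \eqref{eq:star} fails. It uses the values of $g$ at only three points (\S\ref{sec:hard}).
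\item An algorithm for the tame filters that satisfy \eqref{eq:star} and tend to zero at infinity, including the band-pass ones (\S\ref{sec:band}). It rests on sampling sets that are computed for the constant vector and are then nearly optimal on every region of the graph, up to the energy of a cutoff function (\S\ref{sec:resolvent}).
\item A proof that problem (1.1) of \cite{LM17} is NP-hard to approximate within $n^{1/2-\varepsilon}$, even on unweighted graphs and with any constant factor of slack in the sparsity (Theorem~\ref{thm:seed}).
\end{enumerate}

We review earlier work in \S2 and collect background in \S3 and \S4. Part 1 of Theorem~\ref{thm:main} is proved in \S5. Section 6 contains the structural lemmas, and \S7 and \S8 contain the two algorithms. We assemble part 2 and discuss its limits in \S9, and give examples in \S10.

\section{Related Work}
For general matrices, sparse approximation is NP-hard \cite{Nat}, and it remains hard when both the sparsity and the error are relaxed \cite{FKT}. Those reductions choose the matrix freely, whereas ours must realize it as a prescribed function of a Laplacian.

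Several classes of badly conditioned matrices are known to be manageable. If the Gram matrix has nonpositive off-diagonal entries, then $\ell_0$-penalized least squares reduces to submodular minimization, by work of Atamt\"urk and G\'omez \cite{AG} and of Han, G\'omez and Pang \cite{HGP}. This covers $g(t)=\sqrt t$, and we use their method as a subroutine. In the statistical setting, Kelner, Koehler, Meka and Moitra \cite{KKMM} treat regression when the covariates and the response are jointly walk-summable, that is, when their inverse covariance is diagonally dominant after scaling. Kelner, Koehler, Meka and Rohatgi treat dependency graphs of small treewidth \cite{KKMR21} and covariances with few outlying eigenvalues \cite{KKMR23}. Arbitrary matrices can be handled when the support is random \cite{CMS}. We know of no earlier classification of filters, and of no earlier guarantee for a band-pass filter that holds on all graphs.

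Several of our tools are classical. The convex program in \S\ref{sec:high} is essentially $\ell_1$-regularized PageRank \cite{FRSCM}, and its analysis is a discrete form of an inequality of Brezis and Strauss \cite{BS}. Lemma~\ref{lem:pairs} uses the trace identity behind Foster's theorem on effective resistances \cite{Fos}. Lemma~\ref{lem:erase} uses strongly diagonally dominant subsets, as in \cite{KLPSS}. The dyadic truncations in \S\ref{sec:band} follow Maz'ya \cite{Maz}, and our sampling sets are local optima of the kind used in facility location \cite{Arya}. The new ingredients are the condition \eqref{eq:star}, the reduction, and the band-pass algorithm.

\section{Preliminaries on Graph Theory}
\subsection{Laplacians and Diagonally Dominant Matrices}
A symmetric matrix $M$ is \emph{SDD} if $\sigma_i:=M_{ii}-\sum_{j\ne i}|M_{ij}|\ge0$ for all $i$. It is a \emph{grounded Laplacian} if, in addition, $M_{ij}\le0$ for $i\neq j$. It is a \emph{Laplacian} if, moreover, all $\sigma_i=0$. For a positive semidefinite $M$ we write $\|x\|_M^2=x^\top Mx$. Products of vectors are entrywise. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. In \S\S6--8 the constant $C$ is absolute; elsewhere it may depend on the filter.

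The next lemma is standard; see \cite{BP} for its second part.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $M$ is SDD, then
\[
x^\top Mx=\sum_{i<j}|M_{ij}|\big(x_i+\sgn(M_{ij})x_j\big)^2+\sum_i\sigma_ix_i^2 .
\]
Hence $M=\sum_l\xi_l\xi_l^\top$ with $\|\xi_l\|_0\le2$, and $0\preceq M\preceq2\diag(M)$.
\item A nonsingular grounded Laplacian has an entrywise nonnegative inverse. Its principal submatrices and Schur complements are nonsingular grounded Laplacians.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gremban \cite{Gre}]\label{lem:cover}
For every $n\times n$ SDD matrix $M$ there is a Laplacian $L$ on $2n$ vertices with $L(x,-x)=(Mx,-Mx)$ for all $x$.
\end{lemma}
\begin{proof}
Take vertices $i^+$ and $i^-$ for each $i$. For $i\ne j$, join $i^\pm$ to $j^\pm$ if $M_{ij}<0$, and to $j^\mp$ if $M_{ij}>0$, with weight $|M_{ij}|$. Join $i^+$ to $i^-$ with weight $\sigma_i/2$.
\end{proof}

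\subsection{Concave Functions of a Laplacian}
Call $\psi:[0,\infty)\to[0,\infty)$ \emph{quasi-concave} if $\psi(t)\lesssim\psi(r)\max(1,t/r)$ for all $t\ge0$ and $r>0$. The following is a finite form of subordination by Bernstein functions \cite{SSV}.

\begin{lemma}\label{lem:bern}
Let $\psi$ be quasi-concave and computable, and let $L$ be a rational Laplacian. In polynomial time one can compute a rational grounded Laplacian $\tilde\psi(L)$, where $\tilde\psi\asymp\psi$ on the spectrum of $L$ with constants depending only on $\psi$. If $\psi(0)=0$, then $\tilde\psi(L)$ is a Laplacian.
\end{lemma}
\begin{proof}
The positive eigenvalues of $L$ lie in $[2^{-J},2^J]$ for some $J$ polynomial in the input length. Take rationals $\psi_j\asymp\psi(2^j)$ and $\psi_*\asymp\psi(0)$. Let $\hat\psi$ be the minimum of the affine functions
\[
\psi_j(1+2^{-j}t)\quad(|j|\le J),\qquad \psi_*+\psi_{-J}2^Jt,\qquad\psi_J .
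\]
On $\{0\}\cup[2^{-J},2^J]$ each of these is $\gtrsim\psi(t)$. At each such point one of them is $\lesssim\psi(t)$: take $2^j\in[t,2t)$ if $t>0$, and the middle function if $t=0$. So $\hat\psi\asymp\psi$ on the spectrum.

The function $\hat\psi$ is concave, nondecreasing, piecewise linear and eventually constant. Hence $\hat\psi(t)=\hat\psi(0)+\sum_lc_l\min(t,u_l)$, where the $u_l>0$ are its breakpoints and $c_l\ge0$. Define $\tilde\psi$ by replacing $\min(t,u_l)$ with $tu_l/(t+u_l)$, which loses a factor of at most $2$. By Lemma~\ref{lem:basic}, $u(uI+L)^{-1}$ is symmetric and stochastic. Therefore $uL(uI+L)^{-1}=u\big(I-u(uI+L)^{-1}\big)$ is a Laplacian.
\end{proof}

\section{Preliminaries on Compressive Sensing}
\subsection{Penalized Problems}
For a rational positive semidefinite matrix $\Gamma$, a rational vector $b$ and $T\subset V$, put
\[
f(T)=\min_{\supp x\subset T}\|b-x\|_\Gamma^2,\qquad J_\lambda(T)=f(T)+\lambda|T| .
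\]

\begin{lemma}\label{lem:pen}
Suppose that for each $\lambda=4^i$, $i\in\mathbb Z$, one can find in polynomial time a set $T$ with $J_\lambda(T)\le C\min_SJ_\lambda(S)$. Then one can find in polynomial time a set $T$ with $|T|\le2Cs$ and $f(T)\le5Cf^*$, where $f^*=\min_{|S|\le s}f(S)$.
\end{lemma}
\begin{proof}
By Cramer's rule, the nonzero values of $f$ lie in $[2^{-P},2^P]$ for some $P$ polynomial in the input length. If $f^*>0$, then any $\lambda\in[f^*/s,4f^*/s]$ gives a suitable $T$. If $f^*=0$, then any $\lambda<2^{-P}/(Cs)$ gives $|T|\le Cs$ and $f(T)=0$. So it suffices to try polynomially many $\lambda$ and keep the best output of size at most $2Cs$.
\end{proof}

Convex quadratic programs can be solved exactly in polynomial time \cite{KTK}, and so can the minimization of a submodular set function \cite{GLS}. The next lemma is essentially due to \cite{AG,HGP}.

\begin{lemma}\label{lem:sub}
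Let $q(w)=w^\top Qw-\ip{y}{w}$ be bounded below, where $Q$ is a grounded Laplacian. Let $\lambda_i\ge0$ and $\alpha_i\le\beta_i$, with all data rational. Then
\[
q(w)+\sum_{i:\,w_i\notin[\alpha_i,\beta_i]}\lambda_i
\]
can be minimized over $\mathbb R^n$ in polynomial time.
\end{lemma}
\begin{proof}
The minimum equals the minimum over $A,B\subset V$ of
\[
F(A,B)=\sum_{i\in A}\lambda_i+\sum_{i\notin B}\lambda_i+\min\{q(w):\ w_i\le\beta_i\ (i\notin A),\ w_i\ge\alpha_i\ (i\in B)\}.
\]
Let $w$ and $w'$ be feasible for $(A,B)$ and $(A',B')$. Their entrywise maximum is feasible for $(A\cup A',B\cup B')$, and their entrywise minimum is feasible for $(A\cap A',B\cap B')$. Also $q(w\vee w')+q(w\wedge w')\le q(w)+q(w')$, since $Q_{ij}\le0$ for $i\ne j$. Thus $F$ is submodular on two disjoint copies of $V$, and each of its values is given by a convex quadratic program.
\end{proof}

\subsection{A Hard Sparse System}
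An instance of Label Cover is a bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(v,v')$. Its value is the largest fraction of edges with $\pi_e(a_v)=a_{v'}$, over all labelings $a$ of the vertices by $[q]$.

\begin{theorem}[Raz \cite{Raz}; see Feige \cite{Fei}]\label{thm:lc}
For every $\eta>0$ there are constants $q$ and $\Delta$ such that it is NP-hard to distinguish $\Delta$-regular instances of value $1$ from those of value less than $\eta$.
\end{theorem}

The usual construction has constant left and right degrees $\Delta_1$ and $\Delta_2$. To make it regular, take $\Delta_1$ copies of each left vertex and $\Delta_2$ copies of each right vertex, and join all copies of adjacent vertices. This preserves the value.

\begin{lemma}\label{lem:base}
For every $C\ge1$ there is an integer $D$ for which the following problem is NP-hard. The input is a $0/1$ matrix $B$ with $\ell$ rows, having between $1$ and $D$ ones in each row and column, and an integer $k\le\ell$. Call row $j$ \emph{bad} for a real vector $x$ if $|(Bx)_j-1|\ge1/D$. One must distinguish two cases.
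\begin{itemize}
\item \textsc{Yes}: $Bx^0=\one$ for some $0/1$ vector $x^0$ with $k$ ones.
\item \textsc{No}: every $x$ with $\|x\|_0\le2Ck$ has at least $\ell/D$ bad rows.
\end{itemize}
\end{lemma}
\begin{proof}
Take an instance from Theorem~\ref{thm:lc} with $\eta=\frac38(32C)^{-2}$, and let $k$ be its number of vertices. Use one variable $x_{v,a}$ for each vertex $v$ and label $a$. For each edge $e=(v,v')$, use the $q+1$ rows
\[
\sum_{a}x_{v',a}\qquad\text{and}\qquad\sum_{a:\pi_e(a)=c}x_{v,a}+\sum_{a\ne c}x_{v',a}\quad(c\in[q]).
\]
Put $D=4q\Delta$. A labeling of value $1$ gives the vector $x^0$.

Now let $\|x\|_0\le2Ck$, and suppose that $e$ has no bad row. The first row shows that $x_{v',c}\ge3/(4q)$ for some $c$. Subtracting it from row $c$ gives $\sum_{\pi_e(a)=c}x_{v,a}\ge1/(4q)$. So the supports of $x_{v,\cdot}$ and $x_{v',\cdot}$ contain a consistent pair of labels. At most $k/16$ vertices have more than $32C$ labels in their support, and they meet at most an eighth of the edges. If at least half of the edges had no bad row, then random labels from the supports would satisfy an expected fraction at least $\eta$ of the edges. Hence, if the value is below $\eta$, there are at least $\ell/(2q+2)\ge\ell/D$ bad rows.
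\end{proof}

\section{Hardness for Filters Violating \eqref{eq:star}}\label{sec:hard}
We build an SDD matrix with eigenvalues $r$, $t$ and $u$. The eigenspace of $r$ is a copy of the graph of the map $x\mapsto Bx$. The eigenvalue $t$ charges for leaving it. The eigenspace of $u$ lets a single vertex stand in for a whole clique.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Suppose that $g$ violates \eqref{eq:star} and is tractable with constant $C\ge1$. Take $D$ from Lemma~\ref{lem:base}, put $M_0=\lceil4CD\rceil$, and fix $\kappa$ with $\kappa^2>576D^5(2+2M_0)C^2$. By right-continuity, there are rational $r,t,u$ for which the inequality in \eqref{eq:star} fails. In particular $g(t)>0$. If $r\ge t$, we now reset $u:=r$. Put
\[
\omega=\min(r/t,t/r),\qquad m=M_0\lceil t/r\rceil,\qquad M=M_0\lceil r/t\rceil,\qquad\delta=\frac{t}{6D\max(r,t)} .
\]
If $r<t$, then $m\le2M_0/\omega$ and $g(u)\le\omega g(t)/\kappa$. If $r\ge t$, then $m=M_0$ and $g(u)=g(r)$. In both cases
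\begin{equation}\label{eq:small}
g(r)^2\le\omega g(t)^2/\kappa^2,\qquad m\,g(u)^2\le2M_0\,\omega g(t)^2/\kappa^2 .
\end{equation}
Let $a_1=\delta D$ and $a_2=\delta DM/m$. Since $M/m$ is within a factor $2$ of $r/t$,
\begin{equation}\label{eq:a}
a_1=\frac{t}{6\max(r,t)},\qquad a_2\le\frac{r}{3\max(r,t)},\qquad a_1a_2\ge\frac{\omega}{72}.
\end{equation}

\emph{The matrix.} Let $(B,k)$ be an instance of the problem in Lemma~\ref{lem:base}. Create $m$ \emph{input} coordinates for each column of $B$, and $M$ \emph{output} coordinates for each row. Let $P$ be the orthogonal projection onto the range of
\[
X=\begin{bmatrix}I\otimes\one_m\\ \delta B\otimes\one_M\end{bmatrix},
\]
and let $P_0$ be the corresponding projection for $\delta=0$. Let $I_{\rm in}$ and $I_{\rm out}$ be the coordinate projections, and put $K=I_{\rm in}-P_0$. Then $K$ is both an orthogonal projection and the Laplacian of a union of weighted cliques, and $KP=0$. Define
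\[
L'=rP+uK+t(I-P-K)=rI_{\rm in}+tI_{\rm out}+(r-t)(P-P_0)+(u-r)K .
\]

We claim that $L'$ is SDD. We have $P=m^{-1}XYX^\top$ with $Y=(I+\delta^2\frac MmB^\top B)^{-1}$. In the maximum absolute row sum norm, $\delta^2\frac MmB^\top B$ has norm at most $a_1a_2\le\frac12$. So $\|Y\|_\infty\le2$ and $\|Y-I\|_\infty\le2a_1a_2$. It follows that the four blocks of $P-P_0$, with inputs listed first, have absolute row sums at most
\[
\begin{bmatrix}2a_1a_2&2a_2\\ 2a_1&2a_1a_2\end{bmatrix}.
\]
By \eqref{eq:a}, the absolute row sums of $(r-t)(P-P_0)$ are therefore at most $3a_2|r-t|\le r$ on inputs and at most $3a_1|r-t|\le t$ on outputs. Since $(u-r)K$ is SDD, the claim follows.

Let $b$ equal $0$ on inputs and $-\delta$ on outputs, and write $\mathcal E(x)=\|g(L')(x-b)\|_2^2$. For a vector $y$, let $\bar y$ list its means over the input groups.

\emph{An upper bound.} In the \textsc{Yes} case, let $x$ equal $mx^0_i$ on one coordinate of the $i$th input group, for each $i$, and zero elsewhere. Then $\|x\|_0=k$ and $x-b=Xx^0+Kx$. Since $\|B\|_2\le D$, we have $\|Xx^0\|_2^2\le m(1+a_1a_2)k\le2mk$. Also $\|Kx\|_2^2\le m^2k$. By \eqref{eq:small},
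\begin{equation}\label{eq:yes}
\mathcal E(x)\le(2+2M_0)\,\omega mk\,g(t)^2/\kappa^2 .
\end{equation}

\emph{A lower bound.} Suppose that $\|x\|_0\le2Ck$ and that $\bar x$ has at least $\ell/D$ bad rows. The linear map $\zeta(y)=y_{\rm out}-\delta(B\bar y)\otimes\one_M$ vanishes on the ranges of $P$ and $K$, and has norm at most $1+\sqrt{a_1a_2}\le2$. Hence $\mathcal E(x)\ge g(t)^2\|\zeta(x-b)\|_2^2/4$. The vector
\[
\zeta(x-b)=x_{\rm out}+\delta(\one-B\bar x)\otimes\one_M
\]
has at least $M\ell/D-2Ck\ge Mk/(2D)$ entries of magnitude at least $\delta/D$. As $\delta^2M=a_1a_2m/D^2$, we obtain
\begin{equation}\label{eq:no}
\mathcal E(x)\ge\frac{\delta^2Mk\,g(t)^2}{8D^3}\ge\frac{\omega mk\,g(t)^2}{576D^5}.
\end{equation}

\emph{The decision.} Let $L$ be the Laplacian given by Lemma~\ref{lem:cover} for $L'$. It is rational and can be computed in polynomial time. Run the assumed algorithm on $L$, the vector $(b,-b)$ and $s=2k$. Call its output $(x^+,x^-)$, and put $x=(x^+-x^-)/2$. Then $\|\bar x\|_0\le\|x\|_0\le2Ck$. Accept if $\bar x$ has fewer than $\ell/D$ bad rows.

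A \textsc{No} instance is always rejected. The vectors $(y,-y)$ form an invariant subspace of the symmetric matrix $L$. Projecting onto it shows that the squared residual of the output is at least $2\mathcal E(x)$. In a \textsc{Yes} instance, $\mathrm{opt}_s^2$ is at most twice the right side of \eqref{eq:yes}. So $\mathcal E(x)$ is at most $C^2$ times that right side, which by the choice of $\kappa$ is less than the bound in \eqref{eq:no}. Hence we accept, and $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Sparse Vectors and the Resolvent of a Laplacian}\label{sec:resolvent}
Throughout this section $L_0$ is a Laplacian with edge weights $a_{ij}$, and
\[
N=I+L_0,\qquad G=N^{-1},\qquad E\text{ is a grounded Laplacian with }E\succeq L_0 .
\]
For $U\subset V$ put
\[
\|x\|_{G,U}=\min_{\supp z\subset U}\|x-z\|_G,\qquad \nu_U(x)=|\supp x\setminus U|,\qquad Z^U=(G_{UU})^{-1}.
\]
If $p$ vanishes on $U$, then $\ip px\le\|p\|_N\|x\|_{G,U}$. The matrix $Z^U$ is the Schur complement of $N$ onto $U$, so it is a nonsingular grounded Laplacian. By block inversion,
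\begin{equation}\label{eq:schur}
\|x\|_{G,U\setminus A}^2=x_A^\top(Z^U_{AA})^{-1}x_A\qquad\text{whenever } A\subset U\text{ and }\supp x\subset U .
\end{equation}

\subsection{Adding and Erasing Coordinates}
\begin{lemma}\label{lem:pairs}
Let $p$ vanish on $T$, and suppose that $\ip p\xi^2\le\gamma\|\xi\|_{G,T}^2$ whenever $\|\xi\|_0\le2$. Then $\ip pz^2\le\gamma\,\nu_T(z)\|z\|_G^2$ for all $z$.
\end{lemma}
\begin{proof}
Let $A=\supp z\setminus T$, and write $Z=Z^{T\cup A}_{AA}=\sum_l\xi_l\xi_l^\top$ as in Lemma~\ref{lem:basic}. By \eqref{eq:schur},
\[
p_A^\top Zp_A=\sum_l\ip p{\xi_l}^2\le\gamma\sum_l\xi_l^\top Z^{-1}\xi_l=\gamma|A| .
\]
Now use $\ip pz^2\le(p_A^\top Zp_A)(z_A^\top Z^{-1}z_A)$ and $z_A^\top Z^{-1}z_A=\|z\|_{G,T}^2\le\|z\|_G^2$.
\end{proof}

\begin{lemma}\label{lem:count}
For all $T$, $z$ and $\theta>0$,
\[
\#\{i\in T:\ z_i^2\ge\theta Z^T_{ii}\}\le4\nu_T(z)+4\|z\|_G^2/\theta .
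\]
\end{lemma}
\begin{proof}
Let $A=\supp z\setminus T$ and $Z=Z^{T\cup A}$. Then $Z^T=Z_{TT}-F$, where $F=Z_{TA}Z_{AA}^{-1}Z_{AT}$ has rank at most $|A|$ and satisfies $0\preceq F\preceq Z_{TT}\preceq2\diag(Z_{TT})$. Hence $\sum_iF_{ii}/Z_{ii}\le2|A|$, and $Z^T_{ii}\ge Z_{ii}/2$ for all but at most $4|A|$ indices $i\in T$. Every other index being counted has $z_i^2/Z_{ii}\ge\theta/2$. Finally, $Z\preceq2\diag(Z)$ gives $\sum_iz_i^2/Z_{ii}\le2z^\top Z^{-1}z=2\|z\|_G^2$.
\end{proof}

\begin{lemma}\label{lem:erase}
Let $R\subset T$, and suppose that $y_i^2\le\theta Z^T_{ii}$ for all $i\in R$. In polynomial time one can find $R'\subset R$ with $|R'|\ge|R|/16$, and a vector $z'$ supported on $T$, such that $z'=-y$ on $R'$ and $\|z'\|_G^2\le2\theta|R'|$.
\end{lemma}
\begin{proof}
Give each ordered pair of distinct $i,j\in R$ the weight $|Z^T_{ij}|/Z^T_{ii}$. The total weight is at most $|R|$. Color the vertices of $R$ one at a time with eight colors, always adding the least possible monochromatic weight. The monochromatic pairs then have total weight at most $|R|/8$. Discard each vertex whose outgoing monochromatic weight exceeds $1/2$; there are at most $|R|/4$ of these. Let $R'$ be the largest remaining color class, so that $|R'|\ge3|R|/32$. By diagonal dominance, $Z^T_{R'R'}\succeq\frac12\diag(Z^T_{R'R'})$. Now apply \eqref{eq:schur}.
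\end{proof}

\subsection{Quadrature}
For $U\subset V$, define $\tau^U$ by requiring $\tau^U=0$ on $U$ and $N\tau^U=\one$ off $U$. Put
\[
\mu^U=\one-N\tau^U,\qquad\varphi(U)=\sum_i\tau^U_i,\qquad Q_U(w)=\|w\|_E^2+\sum_i\tau_i^Uw_i^2 .
\]
One may think of $\tau^U_i$ as the probability that the random walk from $i$, killed at rate one, never reaches $U$.

By Lemma~\ref{lem:basic}, $\tau^U\ge0$. If $U\subset U'$, then $\tau^U-\tau^{U'}$ is nonnegative on $U'$ and $N(\tau^U-\tau^{U'})=0$ off $U'$. The same lemma therefore gives $\tau^{U'}\le\tau^U\le\tau^\emptyset=\one$. The vector $\mu^U$ is supported on $U$. For $i\in U$ we have $\mu^U_i=1+\sum_ja_{ij}\tau^U_j$, which is at least $1$ and does not increase as $U$ grows.

Since $G(\one-\mu^U)=\tau^U$ vanishes on $U$, the vector $\mu^U$ is the $G$-orthogonal projection of $\one$ onto the vectors supported on $U$, and $\varphi(U)=\|\one\|_{G,U}^2$. Moreover,
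\begin{align}
\varphi(U\setminus\{i\})-\varphi(U)&=(\mu^U_i)^2/Z^U_{ii}&&(i\in U),\label{eq:del}\\
\varphi(U)-\varphi(U\cup\{i\})&=\tau^U_i\mu_i^{U\cup\{i\}}&&(i\notin U).\label{eq:add}
\end{align}
The first identity follows from Pythagoras' theorem and \eqref{eq:schur}. For the second, put $U'=U\cup\{i\}$ and note that $\ip{\tau^U}{\mu^{U'}}=\varphi(U)-\ip{N\tau^U}{\tau^{U'}}=\varphi(U)-\varphi(U')$.

The weights $\mu^U$ were fitted to the constant vector. The next lemma shows that they reproduce any vector $w$ with an error controlled by $Q_U(w)$.

\begin{lemma}\label{lem:quad}
For all $U$ and $w$:
\begin{enumerate}
\item $\|\tau^Uw\|_N^2\le Q_U(w)$;
\item $\|w-\mu^Uw\|_G^2\le25\,Q_U(w)$;
\item $Q_U(w)\le\|w\|_{G,U}^2+2\|w\|_E^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tau=\tau^U$ and $H(w)=\|w\|_{L_0}^2+\sum_i\tau_iw_i^2$. Then $H(w)\le\min(Q_U(w),\|w\|_N^2)$. Sum the identity
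\[
(\tau_iw_i-\tau_jw_j)^2=(\tau_iw_i^2-\tau_jw_j^2)(\tau_i-\tau_j)+\tau_i\tau_j(w_i-w_j)^2
\]
with weights $a_{ij}$, and add $\sum_i\tau_i^2w_i^2$ to both sides. Since $N\tau=\one$ wherever $\tau\ne0$, this gives
\begin{equation}\label{eq:ground}
\|\tau w\|_N^2=\ip{\tau w^2}{N\tau}+\sum_{i<j}a_{ij}\tau_i\tau_j(w_i-w_j)^2\le H(w),
\end{equation}
which proves part 1.

On an edge $i<j$, write $\nabla w=w_i-w_j$ and $\hat w=(w_i+w_j)/2$. For a function $F$ on edges let $|F|^2=\sum_{i<j}a_{ij}F_{ij}^2$. From $\nabla(\tau w)=\hat w\nabla\tau+\hat\tau\nabla w$ and \eqref{eq:ground} we get $|\hat w\nabla\tau|\le2\sqrt{H(w)}$ for every $w$. Hence, for every $p$,
\begin{align*}
\ip p{w-\mu^Uw}=\ip{pw}{N\tau}&=\sum_i\tau_ip_iw_i+\sum_{i<j}a_{ij}(\hat p\nabla w+\hat w\nabla p)\nabla\tau\\
&\le5\sqrt{H(p)H(w)}\le5\|p\|_N\sqrt{Q_U(w)} .
\end{align*}
Part 2 follows by duality. Finally, $\tau w$ vanishes on $U$, so part 1 gives
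\[
Q_U(w)-\|w\|_E^2=\ip{\tau w}w\le\sqrt{Q_U(w)}\,\|w\|_{G,U}\le\tfrac12Q_U(w)+\tfrac12\|w\|_{G,U}^2 .
\]
This is part 3.
\end{proof}

\subsection{Nets}
\begin{definition}
A \emph{$\theta$-net over $T$} is a set $U\supset T$ such that adding any one vertex lowers $\varphi$ by at most $2\theta$, and removing any one vertex of $U\setminus T$ raises $\varphi$ by at least $\theta$.
\end{definition}

To find one, start from $U=V$ and repeatedly add or remove a vertex that violates the definition. Each step lowers $\varphi(U)+\frac32\theta|U|$ by at least $\theta/2$, so there are at most $3n$ steps. If $\theta\ge n$ we take $U=T$. If $\theta\le1/\max_iN_{ii}$ we take $U=V$.

A net competes with every other set $W\supset T$ locally, in the following sense.

\begin{lemma}\label{lem:local}
Let $U$ be a $\theta$-net over $T$, let $W\supset T$, and let $\|w\|_\infty\le c$ with $c>0$. Put $k=|\supp w\cap(W\setminus T)|$. Then:
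\begin{enumerate}
\item $Q_U(w)\le27\,Q_W(w)+4\theta c^2k$;
\item $\theta c^2\,\#\{i\in U\setminus T:\ |w_i|=c\}\lesssim Q_W(w)+\theta c^2k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W'=U\cup W$. Then
\[
Q_U(w)-\|w\|_E^2=\ip{\tau^Uw}{\mu^{W'}w}+\ip{\tau^Uw}{w-\mu^{W'}w}.
\]
The first term is a sum over $i\in W\setminus U$. For such $i$, \eqref{eq:add} gives $\tau^U_i\mu^{W'}_i\le\tau^U_i\mu_i^{U\cup\{i\}}\le2\theta$. So the first term is at most $2\theta c^2k$. By Lemma~\ref{lem:quad}, the second is at most
\[
5\sqrt{Q_U(w)Q_{W'}(w)}\le\tfrac12Q_U(w)+\tfrac{25}2Q_W(w).
\]
Since $\|w\|_E^2\le Q_W(w)$, part 1 follows.

For part 2, let $z=(\mu^U-\mu^W)w$. Then $\nu_U(z)\le k$, and $\|z\|_G^2\le50\big(Q_U(w)+Q_W(w)\big)$ by Lemma~\ref{lem:quad}. At most $k$ of the indices being counted lie in $W$. By \eqref{eq:del}, each of the others has $z_i^2=c^2(\mu^U_i)^2\ge\theta c^2Z^U_{ii}$. Apply Lemma~\ref{lem:count} with $U$ in place of $T$, and then part 1.
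\end{proof}

\section{Sparse Approximation for High-Pass Filters}\label{sec:high}
Let $M$ be a rational grounded Laplacian, and define $f$ and $J_\lambda$ using $\Gamma=M^2$. One convex quadratic program suffices in this case.

\begin{algo}\label{alg:high}
\textbf{Input:} $M$, $b$ and $\lambda=4^i$. Compute a minimizer $x$ of $\frac12\|x-b\|_M^2+\sqrt\lambda\,\|x\|_1$. \textbf{Output:} $T=\supp x$.
\end{algo}

\begin{theorem}\label{thm:high}
The output of Algorithm~\ref{alg:high} satisfies $J_\lambda(T)\le8J_\lambda(S)$ for every $S\subset V$.
\end{theorem}
\begin{proof}
Let $y=M(b-x)$. By optimality, $\|y\|_\infty\le\sqrt\lambda$, and $y_i=\sqrt\lambda\sgn(x_i)$ on $T$. In particular $\lambda|T|\le\|y\|_2^2$, so $J_\lambda(T)\le2\|y\|_2^2$.

Let $x^*$ attain $f(S)$ and put $h=x-x^*$. Define $w_i=\sqrt\lambda\sgn(h_i)$ on $S$ and $w_i=y_i$ off $S$. Then $\|w\|_\infty\le\sqrt\lambda$, and $w_i=\sqrt\lambda\sgn(h_i)$ whenever $h_i\ne0$. Diagonal dominance gives $h_i(Mw)_i\ge0$ for every $i$, so $\ip w{Mh}\ge0$. Therefore
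\[
f(S)=\|y+Mh\|_2^2\ge\|y\|_2^2+2\ip{y-w}{Mh}+\|Mh\|_2^2\ge\|y\|_2^2-\|y-w\|_2^2 .
\]
Since $\|y-w\|_2^2\le4\lambda|S|$, we get $\|y\|_2^2\le4J_\lambda(S)$.
\end{proof}

\section{Sparse Approximation for Band-Pass and Low-Pass Filters}\label{sec:band}
Let $N$, $G$ and $E$ be rational and as in \S\ref{sec:resolvent}. Define $f$ and $J_\lambda$ using $\Gamma=G-G(G+E)^{-1}G$, that is,
\begin{equation}\label{eq:gamma}
\|x\|_\Gamma^2=\min_w\big(\|x-w\|_G^2+\|w\|_E^2\big).
\end{equation}
Clearly $\|x\|_\Gamma\le\|x\|_G$, and Lemma~\ref{lem:quad} gives $\|\mu^Uw\|_\Gamma^2\le26\,Q_U(w)$.

The seminorm \eqref{eq:gamma} barely sees a vector that samples a slowly varying function, even when every sample is large. An improvement may therefore require adding and removing many vertices at once. We search for such moves among the vectors $\mu^Uw$, where $U$ is a net. In the algorithm, $\Lambda$ is an absolute integer constant that is fixed in the proof of Theorem~\ref{thm:band}.

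\begin{algo}[Net Pursuit]\label{alg:band}
\textbf{Input:} $N$, $E$, $b$ and a rational $\lambda>0$. Start with $T=V$.
\begin{enumerate}
\item \textbf{Fitting.} Compute $x$ attaining $f(T)$, and put $p=\Gamma(b-x)$. Note that $p$ vanishes on $T$. For $i\in T$, choose a power of two $\rho_i$ with $\lambda Z^T_{ii}/32\le\rho_i^2\le\lambda Z^T_{ii}/8$.
\item \textbf{Pair move.} If $f(T\cup A)<f(T)-3\lambda$ for some $A$ with $|A|\le2$, replace $T$ by $T\cup A$ and return to step 1.
\item \textbf{Net move.} For $j\in\mathbb Z$, let $U_j$ be a $(4^{-j}\Lambda\lambda)$-net over $T$. For each distinct set $U$ among these, minimize over $w\in\mathbb R^n$ the function
\[
\Psi_U(w)=52\,Q_U(w)-2\ip p{\mu^Uw}+2\lambda|A_U(w)|-\tfrac{\lambda}{64}|R_U(w)|,
\]
where
\[
A_U(w)=\supp w\cap(U\setminus T),\qquad R_U(w)=\{i\in T:\ |x_i+\mu^U_iw_i|\le\rho_i\}.
\]
If some $\Psi_U(w)<0$, apply Lemma~\ref{lem:erase} to $R_U(w)$, with $y=x+\mu^Uw$ and $\theta=\lambda/8$, to obtain $R'$. Replace $T$ by $(T\setminus R')\cup A_U(w)$ and return to step 1.
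\end{enumerate}
\textbf{Output:} the set $T$, when neither move applies.
\end{algo}

\begin{theorem}\label{thm:band}
Algorithm~\ref{alg:band} runs in polynomial time. Its output satisfies $J_\lambda(T)\le CJ_\lambda(S)$ for every $S\subset V$, where $C$ is an absolute constant.
\end{theorem}

We first prove termination and record what holds at the end.

\begin{lemma}\label{lem:stop}
Algorithm~\ref{alg:band} makes at most $64n$ moves, each in polynomial time. When it stops, the following hold for all vectors $z,w$ and every $U\in\{U_j\}$:
\begin{align}
\ip pz^2&\le3\lambda\,\nu_T(z)\|z\|_G^2,\label{eq:s1}\\
\ip p{\mu^Uw}^2&\le104\,\lambda|A_U(w)|\,Q_U(w),\label{eq:s2}\\
\lambda|R_U(w)|&\lesssim Q_U(w)+\lambda|A_U(w)|.\label{eq:s3}
\end{align}
\end{lemma}
\begin{proof}
All but $\mathcal O(\log(2n\max_iN_{ii}))$ of the nets are chosen to be $T$ or $V$. The matrix of $Q_U$ is a grounded Laplacian. The first two terms of $\Psi_U$ have a sum that is bounded below, because $|\ip p{\mu^Uw}|\le\sqrt{26f(T)Q_U(w)}$. Up to an additive constant, the last two terms charge each $w_i$, $i\in U$, for leaving a closed interval. So Lemma~\ref{lem:sub} minimizes $\Psi_U$. Every number is recomputed from $T$ and the input, so bit lengths stay polynomial.

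A pair move lowers $J_\lambda$ by at least $\lambda$. For a net move, write $z=\mu^Uw$, $A=A_U(w)$ and $R=R_U(w)$. Let $z'$ be given by Lemma~\ref{lem:erase}, so that $\|z'\|_G^2\le\lambda|R'|/4$ and $\ip p{z'}=0$. The vector $x+z+z'$ is supported on the new set $T'$. Thus
\[
f(T')\le f(T)-2\ip pz+\|z+z'\|_\Gamma^2\le f(T)-2\ip pz+52\,Q_U(w)+\tfrac\lambda2|R'| .
\]
Using $|T'|=|T|+|A|-|R'|$ and $|R'|\ge|R|/16$, we get
\[
J_\lambda(T')-J_\lambda(T)\le\Psi_U(w)-\lambda|A|-\tfrac\lambda{64}|R| .
\]
If $A$ and $R$ were both empty, then $\ip pz=0$ and $\Psi_U(w)\ge0$. So a net move lowers $J_\lambda$ by at least $\lambda/64$. Since $J_\lambda(V)=\lambda n$, there are at most $64n$ moves.

Now suppose that the algorithm has stopped. Given $\xi$ with $\|\xi\|_0\le2$, change it on $T$ to obtain $\xi'$ with $\|\xi'\|_G=\|\xi\|_{G,T}$. As no pair move applies, testing $x+c\xi'$ gives $2c\ip p\xi-c^2\|\xi\|_{G,T}^2\le3\lambda$ for all real $c$. Hence $\ip p\xi^2\le3\lambda\|\xi\|_{G,T}^2$, and Lemma~\ref{lem:pairs} gives \eqref{eq:s1}. Similarly, $\Psi_U(cw)\ge0$ gives
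\[
52c^2Q_U(w)-2c\ip p{\mu^Uw}+2\lambda|A_U(w)|\ge0\qquad\text{for all real } c,
\]
which is \eqref{eq:s2}. Substituting \eqref{eq:s2} into $\Psi_U(w)\ge0$ gives \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Let $T$, $x$ and $p$ be as at termination, and let $x^*$ attain $f(S)$. Put
\[
h=x^*-x,\qquad W=S\cup T,\qquad\beta=\|h\|_\Gamma^2+\Lambda\lambda|S| .
\]
The implied constants in Steps 1--4 do not depend on $\Lambda\ge1$.

\emph{Step 1: the slowly varying part of $h$.} Let $w$ attain the minimum in \eqref{eq:gamma} for $h$. Since $h$ is supported on $W$, we have $\|w\|_{G,W}\le\|h-w\|_G$. Part 3 of Lemma~\ref{lem:quad} then gives $Q_W(w)\le2\beta$. The vector $e=h-\mu^Ww$ is supported on $W$, and part 2 of that lemma gives
\begin{equation}\label{eq:e}
\|e\|_G^2+\Lambda\lambda\,\nu_T(e)\lesssim\beta .
\end{equation}

\emph{Step 2: splitting $w$ by amplitude.} For $j\in\mathbb Z$, define two continuous functions on $[0,\infty)$, linear on the intervals left unspecified:
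\begin{align*}
\Phi_j(a)&=a\ \text{ on }[2^{j-1},2^j],&\Phi_j&=0\ \text{ outside }(2^{j-2},2^{j+1}),\\
\chi_j(a)&=2^j\ \text{ on }[2^{j-2},2^{j+1}],&\chi_j&=0\ \text{ outside }(2^{j-3},2^{j+2}).
\end{align*}
Extend both to odd functions on $\mathbb R$. Then $\sum_j\Phi_j(a)=2a$, as one checks at the powers of two. Also $\sum_j|\Phi_j'|\le4$ and $\sum_j|\chi_j'|\le9$ almost everywhere. Apply these functions entrywise to define $w^j=\Phi_j(w)$ and $v^j=\chi_j(w)$. Only finitely many of these vectors are nonzero.

By Lemma~\ref{lem:basic}, $Q_W(w)$ is a nonnegative combination of terms $(w_i-w_l)^2$ and $(w_i-0)^2$. The derivative bounds therefore give
\[
\sum_j\big(Q_W(w^j)+Q_W(v^j)\big)\le(16+81)\,Q_W(w).
\]
Let $k_j=|\supp v^j\cap(W\setminus T)|$. Each vertex lies in the support of at most five of the $v^j$, so $\sum_jk_j\le5|S|$. Hence the numbers $\beta_j=Q_W(w^j)+Q_W(v^j)+\Lambda\lambda k_j$ satisfy
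\begin{equation}\label{eq:sum}
\sum_j\beta_j\lesssim\beta .
\end{equation}

\emph{Step 3: replacing $W$ by the nets.} Apply Lemma~\ref{lem:local} to $U_j$ with $c=2^j$, so that $\theta c^2=\Lambda\lambda$. Use part 1 for $w^j$ and part 2 for $v^j$, noting that $|v^j|=2^j$ on $\supp w^j$. With $A_j=A_{U_j}(w^j)$, this gives
\begin{equation}\label{eq:net}
Q_{U_j}(w^j)+\Lambda\lambda|A_j|\lesssim\beta_j .
\end{equation}
Put $z^j=\mu^{U_j}w^j$ and $e^j=\mu^Ww^j-z^j$. We have $\nu_T(e^j)\le k_j+|A_j|$. By Lemma~\ref{lem:quad}, $\|e^j\|_G^2\le50\big(Q_W(w^j)+Q_{U_j}(w^j)\big)$. Thus
\begin{equation}\label{eq:ej}
\|e^j\|_G^2+\Lambda\lambda\,\nu_T(e^j)\lesssim\beta_j .
\end{equation}

\emph{Step 4: the residual.} Since $\sum_jw^j=2w$, we have $h=e+\frac12\sum_j(e^j+z^j)$. Apply \eqref{eq:s1} to $e$ and to each $e^j$, and \eqref{eq:s2} to each $z^j$. By \eqref{eq:e}--\eqref{eq:ej},
\[
|\ip ph|\lesssim\Lambda^{-1/2}\Big(\beta+\sum_j\beta_j\Big)\lesssim\Lambda^{-1/2}\beta .
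\]
Fix the absolute constant $\Lambda$ so that this yields $|\ip ph|\le\beta/4$. From the identity $f(S)=f(T)-2\ip ph+\|h\|_\Gamma^2$ we then obtain
\begin{equation}\label{eq:res}
f(T)+\beta/2\le f(S)+\Lambda\lambda|S| .
\end{equation}

\emph{Step 5: the support.} Let $i\in T\setminus S$, so that $x_i=-h_i$. Choose $j$ with $w^j_i=w_i$; if $w_i=0$, any $j$ will do. Then
\[
x_i+z^j_i=-h_i+\mu^W_iw_i-e^j_i=-e_i-e^j_i .
\]
So either $i\in R_{U_j}(w^j)$, or one of $e_i^2$ and $(e^j_i)^2$ is at least $\rho_i^2/4\ge\lambda Z^T_{ii}/128$. By \eqref{eq:s3} and \eqref{eq:net}, the number of indices of the first kind is $\lesssim\sum_j\beta_j/\lambda$. By Lemma~\ref{lem:count}, \eqref{eq:e} and \eqref{eq:ej}, the number of the second kind is $\lesssim(\beta+\sum_j\beta_j)/\lambda$. Since $\lambda|S|\le\beta$, we conclude from \eqref{eq:sum} that $\lambda|T|\lesssim\beta$. Together with \eqref{eq:res}, this proves $J_\lambda(T)\lesssim J_\lambda(S)$.
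\end{proof}

\section{Computational Complexity and Extensions}
\subsection{Completing the Dichotomy}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Taking $u=r$ in \eqref{eq:star} gives
\begin{equation}\label{eq:two}
g(t)\lesssim g(r)\max\big(t/r,\sqrt{r/t}\big)\qquad(r,t>0).
\end{equation}
A filter is positive somewhere in $(0,\infty)$, so $g\asymp1$ on each compact subinterval of $(0,\infty)$. Near $0$, the filter is either nondecreasing or lies between $g(t_1)$ and $g(0)$. In both cases $g(r)\lesssim g(t)$ for $0\le r\le t\le1$.

By Lemma~\ref{lem:pen}, it suffices to compute a matrix $\Gamma$ of the type in \S\ref{sec:high} or \S\ref{sec:band} such that $\|y\|_\Gamma\asymp\|g(L)y\|_2$ for all $y$. We then return a vector attaining $f(T)$.

\emph{Case 1: $g(t)$ does not tend to $0$ as $t\to\infty$.} Then $g$ is eventually nondecreasing or has a positive finite limit. So $g(r)\lesssim g(t)$ for all $0\le r\le t$, and by \eqref{eq:two} the function $g$ is quasi-concave. Take $M=\tilde g(L)$ from Lemma~\ref{lem:bern}, put $\Gamma=M^2$, and apply Theorem~\ref{thm:high}.

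\emph{Case 2: $g(t)\to0$.} Then $g$ is eventually nonincreasing, so $g(t)\lesssim g(r)$ for $1\le r\le t$. Letting $u\to\infty$ in \eqref{eq:star} gives
\begin{equation}\label{eq:half}
g(t)^2\lesssim g(r)^2\max(t/r,r/t)\qquad(r,t>0).
\end{equation}
It follows that both
\[
\psi_1(t)=g(\min(t,1))^2\qquad\text{and}\qquad\psi_2(t)=\frac{\min(t,1)}{g(\max(t,1))^2}
\]
are quasi-concave. They are computable, and $\psi_2(0)=0$. Using Lemma~\ref{lem:bern}, put $L_0=\tilde\psi_2(L)$ and $E=\tilde\psi_1(L)+L_0$. These satisfy the hypotheses of \S\ref{sec:resolvent}. The matrix in \eqref{eq:gamma} is $\Gamma=\gamma(L)$, where
\[
\gamma=\frac{\tilde\psi_1+\tilde\psi_2}{1+(1+\tilde\psi_2)(\tilde\psi_1+\tilde\psi_2)} .
\]
Let $t$ be an eigenvalue of $L$. If $t\le1$, then $\psi_2(t)\asymp t\lesssim\psi_1(t)\lesssim1$ by \eqref{eq:half}, so $\gamma(t)\asymp\psi_1(t)=g(t)^2$. If $t\ge1$, then $\psi_1(t)\asymp1\lesssim\psi_2(t)$, so $\gamma(t)\asymp1/\psi_2(t)=g(t)^2$. Apply Theorem~\ref{thm:band}.
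\end{proof}

\subsection{The Seeded Problem}
The starting point of \cite{LM17} is the problem
\begin{equation}\label{eq:seed}
\min\{\|L_{rw}x\|_2:\ x_1=1,\ \|x\|_0\le n_0\},
\end{equation}
where $(L_{rw}x)_i$ is $x_i$ minus the mean of $x$ over the neighbors of $i$. Although the filter $g(t)=t$ is tractable, this normalized and seeded problem is hard in the worst case.

\begin{theorem}\label{thm:seed}
Fix $C\ge1$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm always finds $x$ with $x_1=1$, $\|x\|_0\le Cn_0$, and $\|L_{rw}x\|_2$ at most $n^{1/2-\varepsilon}$ times the minimum in \eqref{eq:seed}. This holds even for connected, unweighted, bipartite graphs.
\end{theorem}
\begin{proof}
Take $(B,k)$ from Lemma~\ref{lem:base}, with $\ell$ large. Put $n_0=k+1$ and $M=\ell^a$, where $a=\lceil1/\varepsilon\rceil$. The graph has the seed vertex $1$, one vertex for each column of $B$, and $M$ vertices for each row. Each row vertex is joined to the seed and to the columns in which its row has a one. Thus $n=\mathcal O(\ell^{a+1})$.

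In the \textsc{Yes} case, let $x$ be $1$ on the seed, $-x^0$ on the column vertices and $0$ elsewhere. Then $L_{rw}x$ vanishes on the row vertices and equals $x$ on the others, so $\|L_{rw}x\|_2^2=k+1$.

In the \textsc{No} case, let $x_1=1$ and $\|x\|_0\le Cn_0\le2Ck$. The restriction of $-x$ to the column vertices has at least $\ell/D$ bad rows. So at least $M\ell/D-2Ck$ vertices $i$ belong to a bad row and have $x_i=0$. Each has $|(L_{rw}x)_i|\ge1/(D(D+1))$, and hence $\|L_{rw}x\|_2^2=\Omega(Mk)$. The norms in the two cases differ by a factor $\Omega(\sqrt M)$, which exceeds $n^{1/2-\varepsilon}$ for large $\ell$.
\end{proof}

\subsection{Extensions and Limits}
\begin{enumerate}
\item If $L$ is a Laplacian, then so is $cL$ for $c>0$. Theorem~\ref{thm:main} therefore covers $g(cL)$ when a rational diffusion time or wavelet scale $c$ is part of the input, with constants independent of $c$.
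\item Part 1 of Theorem~\ref{thm:main} uses weighted graphs whose scale depends on the approximation constant to be ruled out. Some such freedom is necessary. For instance, $e^{-L}$ has bounded condition number on graphs whose weighted degrees are below a fixed bound.
\item We have not determined whether \eqref{eq:star} is sufficient for filters that fail to be monotone near $0$ or $\infty$. Our algorithms relax the sparsity by a constant factor, and we have not optimized the constants or the running times.
\end{enumerate}

\section{Examples}
In this section we assume that $\mathrm P\ne\mathrm{NP}$.

\subsection{Power Laws}
Let $g(t)=t^\alpha(1+t)^{\beta-\alpha}$ with rational $\alpha\ge0$ and $\beta$. This is a tame filter that behaves like $t^\alpha$ near $0$ and like $t^\beta$ near $\infty$. It is tractable exactly when
\[
(\alpha,\beta)\in\big([0,1]\times[0,1]\big)\ \cup\ \big([0,\tfrac12]\times[-\tfrac12,0]\big).
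\]
Indeed, \eqref{eq:two} forces $\alpha\le1$ and $-\frac12\le\beta\le1$, and if $\beta<0$ then \eqref{eq:half} forces $\alpha\le\frac12$. Conversely, in the first square $g(t)\lesssim g(r)\max(1,t/r)\lesssim g(r)+g(u)t/r$. In the second square, the first term in \eqref{eq:star} suffices. In particular $L^\alpha$ is tractable exactly for $\alpha\le1$, and $(I+L)^\beta$ exactly for $-\frac12\le\beta\le1$.

\subsection{Rational Filters}
Let $g$ be the absolute value of a nonzero rational function with no pole in $[0,\infty)$. By \eqref{eq:two} and the previous example, $g$ is tractable exactly when it is within constant factors of one of
\[
1,\qquad t,\qquad1+t,\qquad t/(1+t).
\]
So the PageRank filter $(I+L)^{-1}$ is intractable, as is every polynomial of degree at least two.

\subsection{Diffusions and Wavelets}
The heat kernel $e^{-t}$, the wavelet $te^{-t}$, and every filter with a zero in $(0,\infty)$ violate \eqref{eq:two}, and so are intractable. The last class includes the ideal low-pass and band-pass filters. By \eqref{eq:half}, every tractable filter that tends to zero at infinity satisfies $g(t)\gtrsim\sqrt t/(1+t)$. The right side is itself tractable. Up to constants, $L^{1/2}(I+L)^{-1}$ is therefore the most selective band-pass filter for which \eqref{eq:problem} can be approximated on every weighted graph.

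\end{document}
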